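# Batch Predictive Inference with Data-Dependent Rank Orderings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Batch predictive inference (batch PI), due to Lee, Tchetgen Tchetgen and Dobriban, predicts a monotone function of $m$ unobserved scores from $n$ exchangeable calibration scores. It requires an ordering of rank vectors that is chosen without the calibration data. The ordering that gives the shortest prediction set does depend on these data, and it can undercover. We show that this oracle ordering can be used after a correction. Let $k=nm/(n+m)$. With probability at least $1-\alpha$, the empirical distribution of the test scores lies within Kolmogorov distance $O(\log k/k)$ of the convex hull of the batches that the oracle accepts. The guarantee holds at every sample size and for every function of the scores, monotone or not. For convex Lipschitz targets and for smooth targets, it gives an efficiently computable bound that exceeds the best batch PI bound chosen in hindsight by only $O(\log k/k)$. Every fixed ordering loses order $k^{-1/2}$, already for the mean, and no valid method can in general lose less than order $1/k$.

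## 1 Introduction

Suppose that we observe calibration points $Z_i=(X_i,Y_i)$, $i\le n$, and wish to predict a summary of $m$ test points whose outcomes are unseen. The summary might be the average loss of a fitted model, the spread of its losses, or the largest loss borne by any group. We assume only that the $n+m$ points are exchangeable.

Lee, Tchetgen Tchetgen and Dobriban [9] introduced batch PI for this task. The sorted ranks of the test scores among the calibration scores are uniformly distributed on a known finite set. Batch PI orders this set, keeps the first $1-\alpha$ fraction of it, and reports the largest target value compatible with the retained ranks. Theorem 1 of [9] proves coverage when the target is monotone and the ordering does not depend on the calibration scores.

The second requirement is costly, because a good ordering must reflect the spacings between the scores. Appendix A of [9] identifies the best ordering, which sorts rank vectors by the target values they produce, and sets it aside as invalid. In this paper we determine, up to a logarithmic factor, how much correction that ordering needs. The resulting theorem also dispenses with monotonicity.

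**Notation.** We write $[n]=\{1,\dots,n\}$ and
$$N=n+m,\qquad \lambda=n/N,\qquad k=nm/N.$$
Thus $k\le\min(n,m)\le 2k$. The lower $\tau$-quantile of a random variable $X$ is $Q_\tau(X)$. The supremum norm is $\|\cdot\|$, distance to a set in this norm is $\operatorname{dist}$, and the convex hull is $\operatorname{conv}$. The letter $C$ denotes absolute constants that may change between occurrences. As in [9], all objects are taken to be measurable.

### 1.1 Main contributions

1. **Validity with the oracle ordering.** We introduce *hull PI*, which takes the convex hull of the batches accepted by the oracle and enlarges it slightly. It has finite-sample coverage for every target, without data splitting (Theorem 2).

2. **An oracle inequality and efficient computation.** For convex Lipschitz targets and smooth targets, the oracle bound plus $O(\log k/k)$ is valid, uniformly in the ratio $m/n$ (Corollary 3). A Monte Carlo version keeps the full guarantee with as few as $\lceil1/\alpha\rceil-1$ evaluations of the target.

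3. **Lower bounds.** For the mean, every fixed ordering exceeds the oracle by order $k^{-1/2}$ on some sample, and our rate is optimal up to the logarithm. For some nonconvex targets, every valid method loses order $k^{-1/2}$, so the convex hull cannot be omitted (Proposition 4).

### 1.2 Problem setting

Fix a real-valued score function $s$, and put $S_i=s(Z_i)$. Let $S_{(1)}\le\dots\le S_{(n)}$ be the sorted calibration scores, let $\widehat F$ be their empirical distribution function, and set $S_{(n+1)}=\sup s$.

A *batch* is a nondecreasing vector $v\in[\inf s,\sup s]^m$. Its distribution function is $F_v(y)=m^{-1}\#\{j:v_j\le y\}$, $y\in\mathbb R$. The sorted test scores form a batch $S^{\rm test}$. Given any function $h$ from batches to $[-\infty,\infty]$, we seek a bound $B$, computed from the calibration data, such that
$$\mathbb P\{h(S^{\rm test})\le B\}\ge1-\alpha \tag{1}$$
whenever $Z_1,\dots,Z_N$ are exchangeable. We call such a bound *valid*. Lower bounds follow by a change of sign, and two-sided intervals by splitting $\alpha$.

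### 1.3 Related work

The closest work is [9]. The law of the ranks is that of a Pólya urn [6], and its Gaussian limit is studied in [5]. Transductive conformal prediction [16] and the batch score method of [7] allow general statistics, but calibrate them separately for each candidate vector of test outcomes.

Resampling the calibration scores from the urn is, apart from the extra point $\sup s$, Lo's finite population Bayesian bootstrap [10]. For the mean and $m=\infty$, the oracle bound is Gaffke's bound [4]. Vlassis and Thomas [15] proved its validity under independence. Rodríguez [14] showed that the finite population analogue is invalid and gave a correction. That correction can be of the order of the sampling fraction, so it does not vanish when $n$ and $m$ are comparable. Martinez-Taboada and Ramdas [12] use betting to obtain valid intervals for a finite population mean with Gaussian limiting width under proportional sampling. Such intervals yield prediction intervals for the test mean. Our results cover nonlinear targets, and they bound the excess over the oracle at second order on every sample.

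Martin [11] relates convexity of hypotheses to the calibration of posterior probabilities for a fixed parameter. For a fixed parameter, one separating hyperplane reduces a convex question to a linear one. In prediction the hyperplane moves with the test batch, and we use a mixture identity instead. Its proof adapts the dyadic scheme of Komlós, Major and Tusnády [8] and uses a coupling theorem of Chatterjee [3].

## 2 Main results

### 2.1 Baseline approaches

Let $H=\{r\in[n+1]^m:r_1\le\dots\le r_m\}$, and write $S_{(r)}=(S_{(r_1)},\dots,S_{(r_m)})$. Let $R$ be uniform on $H$ and independent of the data. Quantiles involving $R$ are taken with the data held fixed.

**Fixed orderings.** For a rank-ordering function $\tilde h:H\to\mathbb R$, the one-sided batch PI bound is
$$B_{\tilde h}=\max\{h(S_{(r)}):r\in H,\ \tilde h(r)\le Q_{1-\alpha}(\tilde h(R))\}.$$
It is valid when $h$ is coordinatewise nondecreasing and $\tilde h$ is fixed [9].

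It can be very conservative. For the mean, one choice proposed in [9] is the rank sum. If $\alpha<1/2$, this choice retains the constant vector with entries $\lfloor n/2\rfloor+1$, because the rank sum is symmetric about $m(n+2)/2$. Hence $B_{\tilde h}$ is at least the calibration median. For i.i.d. Bernoulli$(2/3)$ scores, $B_{\tilde h}=1$ with probability tending to one as $n\to\infty$.

**The oracle ordering.** Choosing $\tilde h(r)=h(S_{(r)})$ gives
$$q=Q_{1-\alpha}\big(h(S_{(R)})\big)=\min_{\tilde h}B_{\tilde h}. \tag{2}$$
The second equality holds because every ordering retains at least a $1-\alpha$ fraction of $H$. We define the *regret* of a bound $B$ as the supremum of $B-q$ over calibration samples.

### 2.2 Proposed method: hull PI

Our method rests on the following fact. Mixing a simulated batch $S_{(R)}$ with the actual test batch, in proportions $\lambda$ and $1-\lambda$, almost exactly reproduces a fresh draw of $m$ of the $N$ pooled scores.

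To state this in terms of ranks, write $A[u]=|A\cap[u]|$ for a set $A$, and $r[i]=\#\{j:r_j\le i\}$ for $r\in H$.

**Proposition 1 (Mixture coupling).** *Appendix A constructs a triple $(A,A',R)$, whose law depends only on $n$ and $m$, with the following properties. The set $A$ is a uniform $m$-subset of $[N]$. Given $A$, the set $A'$ is a uniform $m$-subset of $[N]$, and $R$ is uniform on $H$. The discrepancy*
$$E=\max_{0\le u\le N}\Big|A'[u]-\lambda R\big[u-A[u]\big]-(1-\lambda)A[u]\Big| \tag{3}$$
*satisfies $\mathbb P\{E>C(\log(k+2)+t)\}\le e^{-t}$ for all $t\ge0$.*

The construction is explicit, so $E$ can be simulated without data. The algorithm does not use the value of $C$.

> **Algorithm 1 (Hull PI).**
>
> **Input:** Calibration scores, test size $m$, target $h$, level $\alpha\in(0,1)$.
>
> **Step 1:** Set $\eta=\alpha(1-\alpha)/(10k)$, $\delta=\eta^2/3$, $\bar E=Q_{1-\delta}(E)$, and
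> $$\varepsilon=(\bar E+2)/k,\qquad \rho=\sqrt{\log(4/\delta)/k}.$$
>
> **Step 2:** Compute $q$ from (2). Let $\mathcal B=\{v:\|F_v-\widehat F\|\le3\rho\}$ and
> $$\mathcal O=\{F_v:v\in\mathcal B,\ h(v)\le q\}.$$
>
> **Step 3:** Let $\mathcal C=\{v\in\mathcal B:\operatorname{dist}(F_v,\operatorname{conv}\mathcal O)\le\varepsilon\}$.
>
> **Return:** The region $\mathcal C$ and the bound $B=\sup_{v\in\mathcal C}h(v)$.

**Theorem 2 (Validity of hull PI).** *Let $Z_1,\dots,Z_N$ be exchangeable. For all $n,m\ge1$, all $\alpha\in(0,1)$ and every target $h$,*
$$\mathbb P\{h(S^{\rm test})\le B\}\ \ge\ \mathbb P\{S^{\rm test}\in\mathcal C\}\ \ge\ 1-\alpha .$$
*Moreover,*
$$\varepsilon+\rho^2\le\frac Ck\log\frac{k+2}{\alpha(1-\alpha)}. \tag{4}$$
*The coverage guarantee persists under either or both of the following substitutions, made with independent simulations:*

1. *$\bar E$ is the maximum of $\lceil1/\delta\rceil$ copies of $E$. In this case (4) holds in expectation.*
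2. *$q$ is the $\lceil(1-\alpha)(n_s+1)\rceil$-th smallest of $n_s$ draws of $h(S_{(R)})$, for any integer $n_s\ge1/\alpha-1$.*

The proof is in Appendix B. To see the idea, condition on the pooled scores and ignore $E$. Let $\mathcal K$ be a convex set, determined by the pooled scores, that contains the test distribution function. Whenever a simulated batch falls in $\mathcal K$, so does its mixture with the test batch, and this mixture behaves like a fresh test batch. The simulation therefore cannot overstate the true probability of $\mathcal K$. We apply this to the hull of a sublevel set of $h$ whose true probability is $1-\alpha$.

### 2.3 Computationally tractable targets

For many targets, the hull need not be computed. Recall that $\Psi$ is quasi-convex if its sublevel sets are convex. Here convexity refers to mixtures of distributions.

**Condition 1.** For each calibration sample, there is a quasi-convex function $\Psi$ on $\operatorname{conv}\{F_v:v\in\mathcal B\}$ that is $L$-Lipschitz for $\|\cdot\|$ and satisfies $|h(v)-\Psi(F_v)|\le\Delta$ for all $v\in\mathcal B$. The function $\Psi$ and the numbers $L,\Delta$ may depend on the sample.

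**Corollary 3 (Oracle inequality).** *Assume exchangeability and Condition 1, and let $\kappa=L\varepsilon+2\Delta$. Then $q+\kappa$ is valid, also under the substitutions in Theorem 2. With exact quantiles, on every calibration sample,*
$$B\le q+\kappa=\min_{\tilde h}B_{\tilde h}+\kappa .$$
*If $-h$ also satisfies Condition 1 with the same $L$ and $\Delta$, then with exact quantiles*
$$\mathbb P\{h(S^{\rm test})<q-\kappa\}\le1-\alpha\le\mathbb P\{h(S^{\rm test})\le q+\kappa\}. \tag{5}$$

Inequality (5) says that the bound is tight to within $2\kappa$ under *every* exchangeable distribution. In [9], tightness is established for quantiles only.

The simulated version of $q+\kappa$ needs $n_s$ evaluations of $h$, together with a one-time simulation of $\bar E$ whose cost is polynomial in $N$ for fixed $\alpha$. It involves no optimization over $H$.

### 2.4 Lower bounds

**Proposition 4.** *Let the scores range over $[0,1]$.*

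*(a) Let $h$ be the mean and fix $\alpha$. There is $c>0$ such that, for all large $k$, every fixed ordering $\tilde h$ gives a bound $B_{\tilde h}$ with regret at least $c/\sqrt k$.*

*(b) Let $h$ be the mean, $\alpha=0.1$, $n\ge2$ and $m=9n$. Every valid bound has regret at least $1/(30k)$.*

*(c) Let $h(v)=\min\{\frac13-F_v(\frac13),\ \frac23-F_v(\frac23)\}$, which is monotone and $1$-Lipschitz, and fix $\alpha$. There is $c>0$ such that, for all large $n=m$, every valid bound has regret at least $c/\sqrt k$.*

For the mean, Corollary 3 thus lowers the regret from order $k^{-1/2}$ or worse to order $\log k/k$. Only the logarithm could be removed in general. Part (b) adapts Example 2 of Rodríguez [14] to growing sample sizes.

## 3 Use cases

Fix $\alpha$, and suppose that the scores lie in $[0,1]$ unless stated otherwise.

**Means and maxima of means.** Let $h(v)=\sup_f\{c_f+m^{-1}\sum_jf(v_j)\}$ be finite, where $f$ ranges over any family of functions with total variation at most $L$. Summation by parts gives Condition 1 with $\Delta=0$. In particular, $q+\varepsilon$ is valid for the mean.

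For a nonmonotone example, give each point a group label $g\in\mathbb N$ and a loss in $[0,1]$. Let its score be $2g$ plus its loss, and take $f_g(y)=(y-2g)\mathbf 1\{2g\le y\le2g+1\}$. Then $h$ is the largest group loss total, divided by $m$. The bound $q+2\varepsilon$ is valid for any number of groups.

**The variance.** Let $\hat\mu$ be the calibration mean, and take $\Psi(F)=\int(y-\hat\mu)^2\,dF(y)$. The variance of $v\in\mathcal B$ differs from $\Psi(F_v)$ by $(\bar v-\hat\mu)^2\le9\rho^2$. Hence $\kappa=\varepsilon+18\rho^2=O(\log k/k)$.

**L-statistics.** Let $h(v)=\int_0^1\psi(F_v(y))\,dy$, where $\psi$ is $L$-Lipschitz. Define $\Psi$ by linearizing $\psi$ at $\widehat F(y)$. If $|\psi''|\le L'$, we may take $\Delta=9L'\rho^2/2$, so again $\kappa=O(\log k/k)$.

For the mean trimmed by a fraction $p$ on each side, $\psi$ is piecewise linear and $L=1/(1-2p)$. Linearizing with one-sided derivatives, we may take
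$$\Delta=3L\rho\cdot\operatorname{Leb}\{y\in[0,1]:\widehat F(y)\text{ is within }3\rho\text{ of }p\text{ or }1-p\}.$$
This quantity is observable. It is $O_P(\log k/k)$ for i.i.d. scores whose density is bounded away from zero.

For the mean, the variance and these L-statistics, $\Psi$ is affine, so (5) applies.

## 4 Discussion

The rank ordering in batch prediction can depend on the calibration scores, and the target need not be monotone. The cost is a convex hull and an enlargement of order $\log k/k$.

Although coverage holds at all sample sizes, the gain in length concerns large $\min(n,m)$. We have not evaluated $\bar E$ numerically, and batch PI may give shorter sets for small samples. For a single quantile, batch PI already attains the oracle. It remains open whether the logarithm can be removed for fixed $\alpha$, and whether a comparable correction suffices under covariate shift.

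## Appendix A. Construction of the coupling

Let ${\rm BB}(a;\nu',\nu'')$ and ${\rm Hyp}(c;M',M'')$ be the beta-binomial and hypergeometric laws. Their masses at $j$ are proportional, respectively, to
$$\binom{j+\nu'-1}{j}\binom{a-j+\nu''-1}{a-j}\qquad\text{and}\qquad\binom{M'}{j}\binom{M''}{c-j}.$$

Call the elements of $[n+1]$ *cells*. Form a binary tree with root $[n+1]$ by splitting each interval of $\nu\ge2$ cells into a left child of $\nu'=\lfloor\nu/2\rfloor$ cells and a right child of $\nu''=\nu-\nu'$ cells. Single and double primes on node quantities refer to these children.

Each node carries three counts $a,b,c$, all equal to $m$ at the root. We put $M=\nu+b$. At each split, use fresh randomness as follows.

1. Draw $b'\sim{\rm BB}(b;\nu',\nu'')$ and set $b''=b-b'$.
2. Draw one independent uniform variable on $(0,1)$. Let $a'$ and $c'$ be the corresponding quantiles of ${\rm BB}(a;\nu',\nu'')$ and ${\rm Hyp}(c;M',M'')$. Set $a''=a-a'$ and $c''=c-c'$.

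Let $a_i,b_i,c_i$ be the counts at cell $i$. Assign $b_i+1$ consecutive positions of $[N+1]$ to cell $i$, from left to right. Then define:

- $A$ to consist of the first $b_i$ positions of each cell $i$;
- $R\in H$ to have $a_i$ entries equal to $i$;
- $A^\circ$ to consist of $c_i$ uniformly chosen positions in each cell $i$, chosen independently across cells;
- $A'$ to equal $A^\circ$, except that $N+1$, if present, is replaced by a uniform element of $[N]\setminus A^\circ$.

Beta-binomial splits generate a uniform weak composition of $m$ into $n+1$ parts. Hence $A$ is a uniform $m$-subset of $[N]$, and $R$ is uniform on $H$. They use separate randomness, so they are independent. Given all the $b$ counts, the hypergeometric splits make $A^\circ$ a uniform $m$-subset of $[N+1]$. By symmetry, $A'$ is then uniform given $A$. This proves the distributional claims of Proposition 1.

## Appendix B. Proofs

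### B.1 Proof of Theorem 2

Let $\varphi(p)=p+p(1-p)/(2k)$. Since $2k\ge1$, we have $0\le\varphi'\le2$ on $[0,1]$. The next lemma is the usual path argument for symmetric graphs; compare [1].

**Lemma 5.** *Let a family $\mathcal A$ of $m$-subsets of $[N]$ have uniform probability $p$. The family $\mathcal A^+$ of sets obtained from its members by exchanging at most one element has probability at least $\varphi(p)$.*

*Proof.* Draw two independent uniform subsets. Transform the first into the second by repeatedly exchanging a uniformly chosen surplus element for a uniformly chosen missing element, and stay put on arrival. This takes at most $\min(n,m)\le2k$ steps. By permutation invariance, the set at each step is uniform. With probability $p(1-p)$, the path starts in $\mathcal A$ and ends outside it, and so visits $\mathcal A^+\setminus\mathcal A$. A union bound over the steps finishes the proof. ∎

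We first fix a number $\bar E\ge0$ and a level $\tau\in(0,1)$. Let $\mathcal C_\tau$ be the region of Algorithm 1 with this $\bar E$, and with $q$ replaced by $q_\tau=Q_\tau(h(S_{(R)}))$. We will show that
$$\mathbb P\{S^{\rm test}\in\mathcal C_\tau\}\ge\varphi(\tau)-2\eta-\frac{2\delta+\mathbb P\{E>\bar E\}}{\eta}. \tag{6}$$
The right side is nonpositive if $\tau\le\eta$, so assume $\tau>\eta$.

**Step 1: reduction to ranks.** Sort all $N$ scores, breaking ties uniformly at random, and condition on the sorted values. The set $A$ of test positions is uniform by exchangeability. Extend it to the triple of Proposition 1. For any $m$-set of positions, such as $A$, write $F_A$ for the distribution function of the scores at those positions. Let $F^*=F_{S_{(R)}}$, and let $\bar F$ be the distribution function of all $N$ scores, which is now fixed.

Suppose that $y<\sup s$ and that exactly $u$ pooled scores are at most $y$. Then
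$$mF_A(y)=A[u],\qquad n\widehat F(y)=u-A[u],\qquad mF^*(y)=R\big[u-A[u]\big].$$
For $y\ge\sup s$, all these distribution functions equal one. Therefore
$$\|F_{A'}-\lambda F^*-(1-\lambda)F_A\|\le E/m. \tag{7}$$

**Step 2: good test sets.** The quantity $\max_u|A[u]/m-(u-A[u])/n|$ bounds $\|F_A-\widehat F\|$. It has the law of the Kolmogorov distance between two independent uniform samples of sizes $m$ and $n$. The quantity $\max_{0\le i\le n}|R[i]/m-i/n|$ bounds $\|F^*-\widehat F\|$. It has the law of the same distance with the supremum restricted to the $n$ calibration points.

The empirical distribution function $G_j$ of $j$ uniform variables satisfies $\mathbb P\{\|G_j-{\rm id}\|>t\}\le2e^{-2jt^2}$ on $[0,1]$ [13]. Since $(n^{-1/2}+m^{-1/2})^2\le2/k$, each of our two quantities exceeds $\rho$ with probability at most $\delta$. Thus the event
$$\mathcal D=\{E>\bar E\}\cup\{\|F_A-\widehat F\|>\rho\}\cup\{\|F^*-\widehat F\|>\rho\}$$
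has probability at most $2\delta+\mathbb P\{E>\bar E\}$.

Call $A$ *good* if $\mathbb P(\mathcal D\mid A)\le\eta$. Markov's inequality gives
$$\mathbb P\{A\text{ is not good}\}\le(2\delta+\mathbb P\{E>\bar E\})/\eta. \tag{8}$$
If no set is good, (6) follows from (8). Since $\eta<1$, a good $A$ satisfies $\|F_A-\widehat F\|\le\rho$. It then also satisfies $\|\widehat F-\bar F\|\le\rho$, because $\bar F=\lambda\widehat F+(1-\lambda)F_A$.

**Step 3: a chain of convex sets.** The quantile $q_\tau$ is a function of $A$. For good $A$, put
$$\mathcal K(A)=\operatorname{conv}\{F_v:h(v)\le q_\tau(A),\ \|F_v-\bar F\|\le2\rho\}.$$
By Step 2 and the definition of $q_\tau$,
$$\mathcal K(A)\subset\operatorname{conv}\mathcal O,\qquad \mathbb P\{F^*\in\mathcal K(A),\ E\le\bar E\mid A\}\ge\tau-\eta>0. \tag{9}$$

These sets depend on $A$ only through the number $q_\tau(A)$. They therefore form a finite chain $\mathcal K_1\subset\dots\subset\mathcal K_l$ of nonempty convex sets. Write $\mathcal K(A)=\mathcal K_{j(A)}$. Let $\mathcal K_{l+1}$ be the hull of all the $F_v$, and interpolate by
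$$\mathcal K_{j+t}=(1-t)\mathcal K_j+t\mathcal K_{j+1},\qquad 0\le t\le1.$$
The resulting sets $\mathcal K_t$, $1\le t\le l+1$, are convex and increasing. For every $F$, the distance $\operatorname{dist}(F,\mathcal K_t)$ is continuous in $t$.

Since $A'$ takes finitely many values, there is a smallest $t^*\in[1,l+1]$ such that
$$\mathbb P\{\operatorname{dist}(F_{A'},\mathcal K_{t^*})\le\varepsilon\}\ge\varphi(\tau-\eta). \tag{10}$$
The set $\mathcal K_{t^*}$ does not depend on the realized $A$.

**Step 4: the main claim.** We claim that if $A$ is good and $\operatorname{dist}(F_A,\mathcal K_{t^*})\le\varepsilon$, then $j(A)\ge t^*$.

Suppose instead that $j(A)<t^*$. On the event in (9), we have $F^*\in\mathcal K_{t^*}$. Using convexity, (7), and the identity $\lambda\varepsilon=(\bar E+2)/m$, we get
$$\operatorname{dist}(F_{A'},\mathcal K_{t^*})\le(1-\lambda)\varepsilon+\bar E/m=\varepsilon-2/m.$$
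Because $A'$ is uniform given $A$, at least a fraction $\tau-\eta$ of all $m$-subsets satisfy this inequality.

One exchange changes a distribution function by at most $1/m$. By Lemma 5, at least a fraction $\varphi(\tau-\eta)$ of all subsets are therefore within $\varepsilon-1/m$ of $\mathcal K_{t^*}$. Since $t^*>1$, continuity shows that (10) still holds for a slightly smaller parameter. This contradicts the choice of $t^*$ and proves the claim.

For $A$ as in the claim, $\mathcal K_{t^*}\subset\operatorname{conv}\mathcal O$ and $S^{\rm test}\in\mathcal B$. Hence $S^{\rm test}\in\mathcal C_\tau$. The sets $A$ and $A'$ have the same law, so (8), (10) and the bound $\varphi(\tau-\eta)\ge\varphi(\tau)-2\eta$ give (6).

**Step 5: conclusion.** With the exact quantile $\bar E$, we have $\mathbb P\{E>\bar E\}\le\delta$. With the simulated maximum, the same holds after averaging over the simulation, by exchangeability of the copies of $E$. In both cases, (6) gives coverage at least $\varphi(\tau)-3\eta$. For the exact $q$, take $\tau=1-\alpha$ and note that $\varphi(1-\alpha)=1-\alpha+5\eta$.

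For the simulated $q$, let $j=\lceil(1-\alpha)(n_s+1)\rceil$. By the quantile transform, $q$ can be represented as $q_U$, where $U\sim{\rm Beta}(j,n_s+1-j)$ is independent of the data. With $u_0=j/(n_s+1)\ge1-\alpha$,
$$\mathbb E\varphi(U)=u_0+\frac{n_s+1}{n_s+2}\cdot\frac{u_0(1-u_0)}{2k}\ge u_0+\frac{u_0(1-u_0)}{3k}\ge1-\alpha+\frac{10}3\eta .$$
So the coverage is again at least $1-\alpha$.

Finally, (4) follows from Proposition 1 with $t=\log(1/\delta)$. For the simulated maximum, apply a union bound over the copies and integrate the tail. ∎

### B.2 Proof of Proposition 1

It remains to bound $E$. We use the following result.

> **Theorem 1.2 of Chatterjee [3].** Let $W$ be centered with finite variance. Let $T$ be a bounded *Stein coefficient* for $W$, meaning that $\mathbb E[Wf(W)]=\mathbb E[Tf'(W)]$ for all Lipschitz $f$. For every $\sigma>0$, $W$ can be coupled with $G\sim\mathcal N(0,\sigma^2)$ so that, for all real $t$,
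> $$\mathbb Ee^{t|W-G|}\le2\,\mathbb E\exp\{2t^2(T-\sigma^2)^2/\sigma^2\}.$$

Replacing $A'$ by $A^\circ$ changes (3) by at most one. Replacing $\lambda$ by $(n+1)/(N+1)$ also changes it by at most one. We make both replacements, so that *in this subsection*
$$\lambda=\frac{n+1}{N+1},\qquad\theta=1-\lambda=\frac m{N+1}.$$

At each node of the tree, define
$$w=\theta\nu,\qquad x=\lambda a-w,\qquad y=\lambda b-w,\qquad z=c-\theta M,\qquad D=\frac{|x|+|y|+|z|}{\sqrt w}.$$
The quantities $x,y,z$ are additive over children and vanish at the root. Note that $w\le\nu$, $\lambda(\nu+a)=\nu+x$ and $\lambda M=\nu+y$.

At a split, put $p=\nu'/\nu\in[\frac13,\frac12]$ and $P=M'/M$, and define
$$\xi_a=\lambda(a'-pa),\qquad\xi_b=\lambda(b'-pb),\qquad\xi_c=c'-Pc,$$
$$\zeta=\frac{|\xi_a|+|\xi_b|+|\xi_c|}{\sqrt w},\qquad d=D+\frac{|\xi_b|}{\sqrt w}.$$
Call a node *regular* if $w\ge5$ and $D^2\le w/4$. At a regular node, $|x|+|y|+|z|\le w/2$, and so
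$$|P-p|=\frac{|\xi_b|}{\nu+y}\le\frac{2|\xi_b|}{w}. \tag{11}$$

**Lemma 6.** *There are absolute constants $\gamma,C>0$ such that, given the counts at a regular node,*
$$\mathbb Ee^{\gamma\zeta^2}\le C,\qquad\mathbb E\big[e^{\gamma|\xi_c-\xi_a|}\mid\xi_b\big]\le Ce^{Cd^2}.$$

*Proof.* Let $X$ have law ${\rm BB}(a;\nu',\nu'')$ or ${\rm Hyp}(c;M',M'')$, with mean $\mu$. The ratios of consecutive masses give
$$\mathbb E[(X-\mu)f(X)]=\mathbb E[\beta(X)\{f(X+1)-f(X)\}], \tag{12}$$
where $\beta(j)=(a-j)(\nu'+j)/\nu$ or $\beta(j)=(M'-j)(c-j)/M$, respectively.

We smooth as in Example 3 of [3]. Let $U$ be independent and uniform on $(-\frac12,\frac12)$. Then $X-\mu+U$ has Stein coefficient
$$\beta(X)+(X-\mu)(\tfrac12-U)+\tfrac12(\tfrac14-U^2). \tag{13}$$
To verify this, write $f(X+U)=f(X-\frac12)+\int_{-1/2}^Uf'(X+t)\,dt$ and multiply by $X-\mu$. Identity (12) gives the first term of (13), and Fubini's theorem gives the second. Integration by parts in $\mathbb E[Uf(X+U)]$ gives the third.

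Set $\sigma^2=p(1-p)w\in[2w/9,w/4]$.

*The beta-binomial splits.* We have $|\xi_a|\le\lambda a\le3w/2$ and
$$\lambda^2\beta(a')=\{(1-p)(w+x)-\xi_a\}\{p(\nu+x)+\xi_a\}/\nu .$$
Expanding, and using $|x|\le w/2\le\nu/2$, shows that $W_a=\xi_a+\lambda U$ has a Stein coefficient $T_a$ with
$$|T_a-\sigma^2|\le4|\xi_a|+|x|+1. \tag{14}$$
The same statements hold for $W_b=\xi_b+\lambda U$, with $y$ in place of $x$.

*The hypergeometric split.* Condition on $\xi_b$. Since $|z|\le M$,
$$\Big|\frac{c(M-c)}M-w\Big|=\Big|\theta y+(\lambda-\theta)z-\frac{z^2}M\Big|\le|y|+2|z|\le w.$$
Hence $|\xi_c|\le\min(c,M-c)\le4w$. Also,
$$\beta(c')=\{P(M-c)-\xi_c\}\{(1-P)c-\xi_c\}/M,$$
which is within $2|\xi_c|$ of $P(1-P)c(M-c)/M$. By (11), $W_c=\xi_c+U$ therefore has a Stein coefficient $T_c$ with
$$|T_c-\sigma^2|\le3|\xi_c|+|y|+|z|+2|\xi_b|+1. \tag{15}$$

*Exponential moments.* All three Stein coefficients are bounded by $Cw$ in absolute value. Each $W$ is bounded, so we may apply the Stein identity to $f(W)=e^{tW}$. This gives $|\frac{d}{dt}\log\mathbb Ee^{tW}|\le Cw|t|$, and hence $\mathbb Ee^{tW}\le e^{Cwt^2}$. It follows that $\mathbb Ee^{W^2/(Cw)}\le2$. Hölder's inequality now gives the first assertion.

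By (14) and (15), both $W_a$ and $W_c$ satisfy
$$(T-\sigma^2)^2/\sigma^2\le C(W^2/w+1+d^2).$$
Given $\xi_b$, apply Chatterjee's theorem to each of them with a small absolute $t$, and glue the two couplings along $G$. By Cauchy–Schwarz, and since the smoothing moves each variable by at most $1/2$, some coupling of $\xi_a$ and $\xi_c$ satisfies the second assertion.

Among all couplings of two laws, the quantile coupling minimizes the expectation of every convex function of the difference [2]. So the assertion also holds for the coupling of Appendix A. ∎

**Stopping the tree.** Fix $t\ge0$ and put $\Lambda=\log(k+2)+t$. Let $C_0\ge6$ be an absolute constant chosen below. Stop each branch at its first node with $w\le C_0\Lambda$, and call these nodes *terminal*. Single cells have $w<1$, so the terminal nodes partition the cells.

The root has $w\le k+1$. Each child has between $1/3$ and $2/3$ of its parent's value of $w$, so a terminal node other than the root has $w>1$. There are thus at most $k+1$ terminal nodes, each at depth at most $3\Lambda$.

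Fix a terminal node of depth $J$. Index the nodes on its path from the root by $0,\dots,J$, and let $\mathbf 1_j$ indicate that node $j$ is regular. Lemma 6 and successive conditioning give
$$\mathbb E\exp\Big\{\gamma\sum_{j<J}\mathbf 1_j\zeta_j^2\Big\}\le C^J,\qquad
\mathbb E\exp\Big\{\sum_{j<J}\mathbf 1_j\big(\gamma|\xi_{c,j}-\xi_{a,j}|-Cd_j^2\big)\Big\}\le C^J .$$
By Markov's inequality, with probability at least $1-e^{-\Lambda}$,
$$\sum_{j<J}\mathbf 1_j\zeta_j^2\le C\Lambda,\qquad\sum_{j<J}\mathbf 1_j|\xi_{c,j}-\xi_{a,j}|\le C\Lambda+C\sum_{j<J}\mathbf 1_jd_j^2. \tag{16}$$
These constants do not depend on $C_0$. By a union bound, (16) holds for all terminal nodes with probability at least $1-e^{-t}$. We work on this event.

**All nodes above a terminal node are regular.** At any split,
$$x'=px+\xi_a,\qquad y'=py+\xi_b,\qquad z'=pz+(P-p)z+\xi_c. \tag{17}$$
For the right child, the leading coefficient is $1-p$ and the remaining terms change sign. At a regular node, (11) gives $|(P-p)z|\le\min(|\xi_b|,2\zeta D)$. Hence
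$$D_{j+1}\le\sqrt{2/3}\,D_j+4\zeta_j\qquad\text{if node $j$ is regular.}$$

Recall that $D_0=0$. If nodes $0,\dots,l-1$ are regular, where $l\le J$, then Young's convolution inequality and (16) give
$$\sum_{j\le l}D_j^2\le C\sum_{j<l}\zeta_j^2\le C_1\Lambda,$$
with $C_1$ independent of $C_0$. Choose $C_0=\max(6,4C_1)$. If $l<J$, then $w_l>C_0\Lambda$, so node $l$ is regular as well. By induction, all nodes $j<J$ are regular. Since $d_j\le D_j+\zeta_j$, we conclude from (16) that
$$D_J^2\le C\Lambda,\qquad\sum_{j<J}\omega_j\le C\Lambda,\qquad\text{where }\omega_j=2\zeta_jD_j+|\xi_{c,j}-\xi_{a,j}|. \tag{18}$$

**Summing the errors.** The additive quantity $g=z-x=c-\lambda a-\theta b$ vanishes at the root. By (17), each child of node $j$ has $|g|\le\frac23|g_j|+\omega_j$. Summing over $j$ shows that the left children of nodes $0,\dots,J-1$ have total $|g|$ at most $3\sum_j\omega_j\le C\Lambda$.

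The cells preceding the terminal node form a disjoint union of some of these left children. So the expression in (3) is at most $C\Lambda$ in absolute value at the left boundary of the terminal node.

Within the terminal node, put $i=u-A[u]$ and write that expression as
$$(A^\circ[u]-\theta u)-(\lambda R[i]-\theta i).$$
Relative to the left boundary, the first term changes by at most $\max\{\lambda c,\theta(M-c)\}\le w+|y|+|z|$. The second changes by at most $\max(\lambda a,w)\le w+|x|$. By (18), the total change is at most $2w+D_J\sqrt w\le C\Lambda$. The terminal nodes cover all positions, so $E\le C\Lambda$. ∎

### B.3 Proof of Corollary 3

We have $\Psi\le q+\Delta$ on $\mathcal O$, and hence on $\operatorname{conv}\mathcal O$ by quasi-convexity. For $v\in\mathcal C$, the Lipschitz property gives
$$h(v)\le\Psi(F_v)+\Delta\le q+L\varepsilon+2\Delta.$$
Thus $B\le q+\kappa$. Theorem 2 and (2) give the first two claims.

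For (5), apply this result to $-h$ with error level $1-\alpha$. The values of $\varepsilon$ and $\rho$ do not change. The corresponding oracle quantile is at most $-q$, since $\mathbb P\{h(S_{(R)})\ge q\}\ge\alpha$ given the data. Hence $\mathbb P\{h(S^{\rm test})\ge q-\kappa\}\ge\alpha$. ∎

### B.4 Proof of Proposition 4

Let $G=(G_1,G_2)$ be a standard Brownian bridge evaluated at $1/3$ and $2/3$. This vector has a positive density on $\mathbb R^2$. If $k\to\infty$ and $i_l/n\to l/3$, then
$$\Big(\sqrt k\,\big(i_l/n-R[i_l]/m\big)\Big)_{l=1,2}\Rightarrow G. \tag{19}$$
Indeed, $R[i]/m$ can be represented as the empirical distribution function of $m$ uniform variables, evaluated at the $i$-th order statistic of $n$ further ones. So (19) follows from Donsker's theorem, the central limit theorem for quantiles, and $k/n+k/m=1$; see also [5].

**(a)** Let $i_l=\lfloor ln/3\rfloor$. For $l=1,2$, consider the calibration sample with $i_l$ zeros and $n-i_l$ ones. For this sample, $h(S_{(r)})=1-r[i_l]/m$. Hence
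$$q=1-i_l/n+(z+o(1))/\sqrt k,\qquad z=Q_{1-\alpha}(G_1)=Q_{1-\alpha}(G_2).$$
Choose $c>0$ such that $\mathbb P\{\max(G_1,G_2)\le z+c\}<1-\alpha$.

Suppose that $B_{\tilde h}\le q+c/\sqrt k$ on both samples. Then, for every retained rank vector, both coordinates in (19) are at most $z+c+o(1)$. For large $k$, the retained vectors thus make up less than a $1-\alpha$ fraction of $H$, which is impossible.

**(b)** Arrange one score $0$, two scores $2/3$ and $N-3$ scores $1$ in uniformly random order.

With probability $0.1$, the zero is a calibration score. A simulated batch then contains it with probability $m/N=0.9$, so $q\le1-3/(3m)$. The test mean is at least $1-2/(3m)$.

With positive probability, the zero is a test score and both scores $2/3$ are calibration scores. The test mean is then $1-3/(3m)$, while a simulated mean is $1-R[2]/(3m)$. The probability of $R[2]\le3$ equals the probability that a uniform $n$-subset of $[N]$ has at least two elements in $[5]$. This is at most $10n(n-1)/\{N(N-1)\}<0.1$. Hence $q\le1-4/(3m)$.

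These two events are disjoint. The test mean is therefore at least $q+1/(3m)$ with probability greater than $0.1$. Since $3m=30k$, the claim follows.

**(c)** Arrange the scores $1/N,\dots,N/N$ in uniformly random order, with $n=m$. By the central limit theorem for the multivariate hypergeometric law, jointly in $l=1,2$,
$$\sqrt k\,\{l/3-F_{S^{\rm test}}(l/3)\}\Rightarrow G_l/2,\qquad\sqrt k\,\{l/3-\widehat F(l/3)\}\Rightarrow-G_l/2.$$
Combining this with (19) gives $\sqrt k\,\{h(S^{\rm test})-q\}\Rightarrow\Gamma(G)$, where
$$\Gamma(z)=\tfrac12\min_lz_l-Q_{1-\alpha}\big(\min_l(G'_l-z_l/2)\big)$$
and $G'$ is a copy of $G$. The function $\Gamma$ is continuous.

Let $t_0=Q_{1-\alpha}(\min_lG_l)$. If $z_1\ne z_2$, then $\min_l\{G'_l-(z_l-\min_jz_j)/2\}$ has $(1-\alpha)$-quantile strictly below $t_0$, because one coordinate is strictly lowered and $G'$ has a positive density. Consequently $\Gamma(z)>\min_lz_l-t_0$.

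The open set $\{\Gamma>0\}$ therefore contains $\{\min_lz_l\ge t_0,\ z_1\ne z_2\}$, which has probability $\alpha$. It also contains a neighborhood of $(t_0,t_0+1)$, so its probability exceeds $\alpha$. Hence $\mathbb P\{\Gamma(G)>c\}>\alpha$ for some $c>0$. By the portmanteau theorem, any bound that is always at most $q+c/\sqrt k$ violates (1) for all large $n$. ∎
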